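# Exact samples from inexact dictionaries: distributed sequential sampling of determinantal processes

Claude

*Autonomous unpublished manuscript*

## What is the ideal kernel dictionary?

Let $K$ be the kernel matrix of $n$ points and let $\gamma>0$. The determinantal point process $\mathrm{DPP}(K/\gamma)$ selects $S\subseteq[n]$ with probability proportional to $\det(K_S/\gamma)$.

- Point $i$ is selected with probability exactly its ridge leverage score (RLS) $\tau_i$.
- The expected size is exactly $d_{\rm eff}=\sum_i\tau_i$, with no oversampling.

## Why is it hard to sample from a stream?

SQUEAK and DISQUEAK, due to Calandriello, Lazaric and Valko [1], read the data once, work on any merge tree, and store $\tilde O(d_{\rm eff})$ points. In exchange, they know each RLS only up to a constant factor.

**Problem:** the probabilities of the DPP depend on all the points that were discarded, and known exact kernel samplers return to the data to account for them.

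**Solution:** polylogarithmically many dictionaries of *constant* accuracy suffice to draw an *exact* sample, provided that they are built with a stopping rule.

**Theorem 1.** Suppose that $n\ge2$, an integer $d\ge\max(1,d_{\rm eff})$ and a bound $\Lambda\ge\max(2,\|K\|/\gamma)$ are given. There is a randomized summary with the following properties, for every dataset and every merge tree fixed in advance.

1. From the summary at any node, one can draw a set whose law is **exactly** the DPP of the data below that node. The sampler never reports failure.
2. Each summary holds $O(d\log^5 n\,\log\Lambda)$ weighted points in expectation. With probability $1-\delta$, all summaries hold $d\cdot\mathrm{polylog}(n\Lambda/\delta)$ points.
3. The whole tree takes $\tilde O(nd)$ kernel evaluations and $\tilde O(nd^2)$ operations in expectation. One merge, or drawing the sample, takes $\tilde O(d^3)$.

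Here $\tilde O$ hides powers of $\log(n\Lambda)$. A single pass over a stream is one particular merge tree.

- The work bound is new even offline: the exact sampler of [2] takes $\tilde O(nd^6+d^9)$.
- An exactly uniform spanning tree of an $N$-vertex graph can be drawn in one pass from a summary of expected size $\tilde O(N)$ bits (Corollary 7).
- The size has to be random. Under a fixed memory cap, the same task needs $\binom N2-1$ bits (Theorem 8).

## Preliminaries: setting and kernels

We use the usual model for exact DPP sampling: real arithmetic, coins of any given bias, and symmetric eigendecomposition at cubic cost. Kernel values are available only between points currently held. Working space during a merge is quadratic in the number of those points.

Rescale the features so that $\gamma=1$, discard zero features, and work in the span of $\phi_1,\dots,\phi_n$. Write
$$\Phi=[\phi_1,\dots,\phi_n],\qquad K=\Phi^T\Phi,\qquad C=\Phi\Phi^T,\qquad C_w=\Phi\,\mathrm{diag}(w)\,\Phi^T .$$
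A dictionary is a vector $w\in\mathbb R_{\ge0}^n$, of which only the support is stored.

A random set has *marginal kernel* $P$ if $\Pr(A\subseteq S)=\det P_A$ for all $A$. By inclusion–exclusion, this determines its law.

Let $L$ be a matrix with nonnegative principal minors, not necessarily symmetric. The law $\det L_S/\det(I+L)$ has marginal kernel $L(I+L)^{-1}$. It can be sampled in cubic time by successive Schur complements [3]. Our target is the case $L=K$, with marginal kernel
$$P=\Phi^T(I+C)^{-1}\Phi,\qquad P_{ii}=\tau_i .$$

## Preliminaries: linear algebra

Following Dereziński, Liang and Mahoney [4], call a random matrix $X$ *determinant preserving* (d.p.) if
$$\mathbb E\det X_{A,B}=\det(\mathbb EX)_{A,B}$$
for all index sets $A,B$ of equal size. Deterministic matrices are d.p.

**Lemma 2 ([4]).** Sums and products of independent d.p. matrices are d.p.

*Proof.* A minor of $XY$ or of $X+Y$ is a signed sum of terms (minor of $X$)·(minor of $Y$), by the Cauchy–Binet and Laplace expansions respectively. Take expectations term by term. ∎

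We also use the matrix Freedman inequality [5]. Let $\Delta_j$ be a symmetric $r\times r$ martingale starting at zero. Suppose its increments have norm at most $R$ and its predictable quadratic variation has norm at most $\sigma^2$. Then
$$\Pr(\exists j:\|\Delta_j\|\ge x)\le 2r\exp\Big(-\frac{x^2/2}{\sigma^2+Rx/3}\Big).$$

## Example: kernel ridge regression

Suppose $K$ is invertible and $S\sim\mathrm{DPP}(K)$. Differentiating $\det(I+K)=\sum_S\det K_S$ gives the identity of [6],
$$\mathbb E\,[K_S^{-1}]=(K+I)^{-1},$$
where $K_S^{-1}$ is padded with zeros. This has two consequences.

- Interpolating the labels on $S$ gives an unbiased estimate of the ridge regression solution on all $n$ points.
- The Nyström approximation built on $S$ satisfies $\mathbb E[K-\tilde K]=K(K+I)^{-1}\preceq I$.

Closeness in total variation does not preserve the first property, and it does not by itself bound the bias, because $K_S^{-1}$ can be arbitrarily large. Theorem 1 gives both properties in one pass.

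## Safe dictionaries

**Definition.** A random dictionary $w$ is *safe* if it satisfies both of the following.

- **(U)** $\mathbb E\prod_{i\in A}w_i=1$ for every $A\subseteq[n]$.
- **(A)** With probability one, $-\frac1{50}(C+I)\preceq C_w-C\preceq\frac1{50}(C+I)$.

Property (U) says that $\mathrm{diag}(w)$ is d.p. with mean $I$. Property (A) is the accuracy guarantee of [1], now required on every outcome. Conditioning an ordinary dictionary on being accurate would in general destroy (U).

We first sample from safe dictionaries, and then show how to build them.

## Estimating the marginal kernel

**Idea 1:** inclusion probabilities are minors of $P$. Sampling with a random d.p. estimate of $P$ therefore gives the same law as sampling with $P$.

**Idea 2:** a Neumann series with an independent dictionary in each factor is d.p. It is not symmetric, but it still defines a probability law when the target kernel has norm at most $1/2$.

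**Idea 3:** by (A), the series converges geometrically on every outcome. Its truncation error can then be removed by a random depth that is chosen before any data arrive.

Fix a linear map $\Gamma$ with $\|\Gamma\|\le1$, and put
$$\Psi=\Gamma\Phi,\qquad D=\Psi\Psi^T,\qquad D_w=\Gamma C_w\Gamma^T,\qquad P_\Gamma=\Psi^T(I+D)^{-1}\Psi .$$
Fix $\theta\in(0,1]$ with $\theta\|P_\Gamma\|\le1/2$. Given independent safe dictionaries $u,w^0,w^1,\dots$, define
$$G=(I+D_{w^0})^{-1/2},\qquad F_l=I-G(I+D_{w^l})G,\qquad Y=\sqrt\theta\,G\Psi\,\mathrm{diag}(u)^{1/2},$$
$$M_j=I+F_1+F_1F_2+\dots+F_1F_2\cdots F_j .$$
Let $\mu_j$ be the law with marginal kernel $Y^TM_jY$. Its existence is proved below.

Set $H=\lceil\log_2n\rceil+1$. Let $J$ be independent of the dictionaries, with
$$c_j:=\Pr(J=j)=2^{-(j-H)}\quad(j>H),\qquad a_j:=\Pr(J\le j).$$

> **THIN**$(\Gamma,\theta)$. **Input:** $J$ and the dictionaries $u,w^0,\dots,w^J$.
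> 1. Draw $S\sim\mu_J$.
> 2. With probability $\frac23\Big[1+\frac{a_{J-1}}{c_J}\Big(1-\frac{\mu_{J-1}(S)}{\mu_J(S)}\Big)\Big]$, return $S$.
> 3. Otherwise go to step 1, keeping the same $J$ and the same dictionaries.

**Lemma 3.** THIN is well defined and makes $3/2$ trials in expectation. Its output has marginal kernel exactly $\theta P_\Gamma$.

### Proof

**Step 1: norms.** Since $\Gamma\Gamma^T\preceq I$, property (A) gives
$$-\tfrac1{50}(I+D)\preceq D_w-D\preceq\tfrac1{50}(I+D)$$
for each dictionary. Thus $G(I+D_{w^l})G$ has spectrum in $[49/51,\,51/49]$, and $\|F_l\|\le1/24$. It follows that
$$\|M_j-M_{j-1}\|\le24^{-j},\qquad\|M_j-I\|\le\tfrac1{23},\qquad\|M_j^{-1}-I\|\le\tfrac1{22}.$$
Also $D\preceq\|P_\Gamma\|(I+D)$, so $\theta D_u\preceq0.52\,(I+D)$. Hence $\|YY^T\|\le0.52/0.98<0.54$.

**Step 2: $\mu_j$ is a probability law.** The matrix $M_j^{-1}-YY^T$ has norm at most $1.05$ and symmetric part at least $0.4I$. Its inverse $Q_j$ therefore satisfies
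$$\|Q_j\|\le2.5,\qquad x^TQ_jx\ge\frac{0.4}{1.05^2}\|x\|^2\ge\tfrac13\|x\|^2. \tag{1}$$
A real matrix with positive definite symmetric part has positive determinant. So $\det(Y_S^TQ_jY_S)$ is positive when the columns $Y_S$ are independent, and zero otherwise. Define
$$\mu_j(S)\propto\det(Y_S^TQ_jY_S).$$
Its support does not depend on $j$. With $L=Y^TQ_jY$, its marginal kernel is
$$L(I+L)^{-1}=Y^T(Q_j^{-1}+YY^T)^{-1}Y=Y^TM_jY .$$

**Step 3: consecutive laws are pointwise close.** Two applications of the resolvent identity give
$$\|Q_j-Q_{j-1}\|\le2.5^2\cdot1.05^2\cdot24^{-j}\le7\cdot24^{-j}.$$
Fix $S$ in the support, and let the columns of $O$ be an orthonormal basis for the span of $Y_S$. The ratio of the two unnormalized weights of $S$ is
$$\det(O^TQ_jO)\big/\det(O^TQ_{j-1}O).$$
For $Q$ on the segment from $Q_{j-1}$ to $Q_j$, (1) gives $\|(O^TQO)^{-1}\|\le3$. Differentiating $\log\det$ along this segment shows that the logarithm of the ratio is at most $21n\,24^{-j}$ in absolute value.

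The normalizing constants obey the same bound, so $|\log(\mu_{j-1}(S)/\mu_j(S))|\le42n\,24^{-j}$. Since $24^H\ge24n$, for $j>H$ we get
$$\Big|1-\frac{\mu_{j-1}(S)}{\mu_j(S)}\Big|\le3.5\cdot24^{-(j-H)}\le\frac{c_j}2 .$$
The acceptance probability therefore lies in $[1/3,1]$, and its mean under $\mu_j$ is $2/3$. Given the dictionaries and $J=j$, the output has law
$$\rho_j=\frac{a_j\mu_j-a_{j-1}\mu_{j-1}}{c_j}.$$

**Step 4: averaging over the dictionaries.** Condition on $w^0$. By (U) and Lemma 2, the $F_l$ are independent d.p. matrices with common mean $\bar F=I-G(I+D)G$. Write
$$M_j=I+F_1\big(I+F_2(\cdots(I+F_j))\big).$$
Each $F_l$ occurs once in this expression, so $M_j$ is d.p., with mean $\sum_{l=0}^j\bar F^{\,l}$. As $\|\bar F\|\le1/24$,
$$G\,(\mathbb EM_j)\,G\longrightarrow(I+D)^{-1}.$$
Now use (U) for the independent dictionary $u$. For every $A$,
$$\mathbb E\,\mu_j(A\subseteq S)=\theta^{|A|}\det\big(\Psi_A^TG(\mathbb EM_j)G\Psi_A\big)\longrightarrow\det(\theta P_\Gamma)_A .$$

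**Step 5: averaging over $J$.** Since $a_H=0$, we have $\sum_{H<j\le r}c_j\rho_j=a_r\mu_r$. The depth $J$ is independent of the dictionaries, so
$$\Pr(A\subseteq\text{output})=\lim_{r\to\infty}a_r\,\mathbb E\,\mu_r(A\subseteq S)=\det(\theta P_\Gamma)_A .$$
This value does not depend on $w^0$. ∎

## Sequential sampling in stages

The target $P$ may have norm close to one, which Lemma 3 does not allow. We therefore reveal a random half of the sample at a time.

> **DRAW**
> 1. Set $S=\emptyset$ and $s_*=\lceil\log_2\Lambda\rceil$.
> 2. For $s=0,\dots,s_*$:
>    - let $\Gamma_s=2^{-s/2}(I-\Pi_S)$, where $\Pi_S$ projects onto $\mathrm{span}\{\phi_i:i\in S\}$;
>    - let $\theta_s=1/2$ if $s<s_*$, and $\theta_s=1$ if $s=s_*$;
>    - add the output of THIN$(\Gamma_s,\theta_s)$ to $S$, using a fresh depth $J_s$ and fresh dictionaries.
> 3. Return $S$.

**Theorem 4.** DRAW returns an exact sample of $\mathrm{DPP}(K)$. It uses $\sum_s(J_s+2)$ independent safe dictionaries. This number is independent of the data and has mean $(s_*+1)(H+4)$.

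### Proof

Let $T$ be a DPP with features $\psi_i$ and marginal kernel $P'$. Colour each point of $T$ red or blue with a fair coin. The red set $R$ has marginal kernel $P'/2$.

The probability of a disjoint red and blue pair $(R,B)$ is proportional to
$$2^{-|R|-|B|}\det(\Psi_{R\cup B}^T\Psi_{R\cup B})=2^{-|R|}\det(\Psi_R^T\Psi_R)\,\det(\Psi_B'^{\,T}\Psi'_B).$$
Here $\psi'_i$ is $2^{-1/2}$ times the component of $\psi_i$ orthogonal to the red features. So, given $R$, the blue set is the DPP with features $\psi_i'$. It avoids $R$ automatically, because $\psi'_i=0$ for $i\in R$.

The passage from $\psi$ to $\psi'$ is the passage from $\Gamma_s$ to $\Gamma_{s+1}$. Conditionally on the earlier stages, Lemma 3 shows that each stage $s<s_*$ draws the red set with its correct law.

At the last stage $\|D\|\le2^{-s_*}\Lambda\le1$, so $\|P_\Gamma\|\le1/2$. Lemma 3 applies with $\theta=1$ and draws all the remaining points. ∎

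## Distributed construction of safe dictionaries

The construction resamples points one at a time and **stops before the error becomes too large**. Stopping preserves (U) and enforces (A), at the cost of an occasional larger dictionary.

For $B\succeq0$, let $\mathrm{tail}(B)$ be the sum of all but its $k$ largest eigenvalues. Equivalently, it is the minimum of $\mathrm{Tr}((I-\Pi)B)$ over orthogonal projections $\Pi$ of rank at most $k$. Let $\Pi_B$ attain this minimum. Set
$$k=2d,\qquad\varepsilon=\frac1{200H},\qquad q=\frac{10\ln(128n)}{\varepsilon^2},\qquad m=\lceil192\,qk\rceil=O(d\log^3n).$$
At most $2d_{\rm eff}$ eigenvalues of $C$ exceed one, and the others satisfy $\lambda\le2\lambda/(1+\lambda)$. Hence
$$\mathrm{tail}(C)\le2d_{\rm eff}\le k. \tag{2}$$
The same holds for every subset of the data.

> **REDUCE**$(w)$
> 1. If $w$ has at most $m$ nonzero entries, return $w$.
> 2. Put $B=C_w$, $t=\mathrm{tail}(B)$ and $\beta=t/k$. For $i$ in the support, form the block diagonal matrix
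> $$Z_i=w_i\Big[(B+\beta I)^{-1/2}\phi_i\phi_i^T(B+\beta I)^{-1/2}\ \oplus\ \|(I-\Pi_B)\phi_i\|^2/t\Big].$$
> If $t=0$, use the pseudoinverse and omit the second block.
> 3. Let $p_i$ be $\min(1,q\,\mathrm{Tr}Z_i)$, rounded up to a power of two. Set $\Delta=0$.
> 4. For each $i$ in the support, in turn:
>    - draw $\xi_i\sim\mathrm{Bernoulli}(p_i)$;
>    - set $w_i\leftarrow w_i\xi_i/p_i$ and $\Delta\leftarrow\Delta+(\xi_i/p_i-1)Z_i$;
>    - if $\|\Delta\|\ge\varepsilon/2$, leave the loop and keep the remaining weights unchanged.
> 5. Return $w$.

A dictionary is stored as a collection of *buckets*, at most one per level, as in Bentley and Saxe [7]. A single point is a level-0 bucket of weight one.

> **MERGE**
> 1. Pool the buckets of the two dictionaries.
> 2. While two buckets share a level $h$, choose such a pair by a fixed rule. Replace it by REDUCE of its union, at level $h+1$.

A level-$h$ bucket represents $2^h$ points. So $h<H$, whatever the shape of the merge tree.

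**Theorem 5.** At every node of the merge tree, the dictionary is safe for the data below that node. For every integer $f\ge1$, each bucket holds more than $fm$ points with probability at most $4^{-f}$.

### Proof

**Unbiasedness.** List all coin flips in an order compatible with the tree. Each flip multiplies a single weight by a factor of conditional mean one. So $\prod_{i\in A}w_i$ is a martingale of bounded length, which proves (U).

**One reduction.** We have $0\preceq\sum_iZ_i\preceq I$. The first blocks have total trace at most $k+t/\beta=2k$, or at most $k$ if $t=0$. Hence $\sum_i\mathrm{Tr}Z_i\le2k+1$.

An increment of $\Delta$ is zero if $p_i=1$. Otherwise its norm is at most $\mathrm{Tr}Z_i/p_i\le1/q\le\varepsilon/2$. Thus $\|\Delta\|\le\varepsilon$ on every outcome.

Let $E$ be the change that REDUCE makes to $B$. The two blocks of $\Delta$ give
$$-\varepsilon(B+\beta I)\preceq E\preceq\varepsilon(B+\beta I),\qquad|\mathrm{Tr}((I-\Pi_B)E)|\le\varepsilon t. \tag{3}$$

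Let $\Pi$ be any projection of rank at most $k$, and put $c=\mathrm{Tr}((I-\Pi)B)\ge t$. Let $W$ project onto the sum of the ranges of $\Pi$ and $\Pi_B$. Then
$$I-\Pi=(I-\Pi_B)+(W-\Pi)-(W-\Pi_B).$$
The matrices $W-\Pi$ and $W-\Pi_B$ are projections of rank at most $k$, dominated by $I-\Pi$ and $I-\Pi_B$ respectively. By (3) and $k\beta=t$,
$$|\mathrm{Tr}((I-\Pi)E)|\le\varepsilon t+\varepsilon(c+t)+2\varepsilon t\le5\varepsilon\,\mathrm{Tr}((I-\Pi)B). \tag{4}$$

**All reductions.** Fix a node, and let $C$ refer to the data below it. The buckets created below the node form a forest of complete binary trees, whose roots are the node's own buckets.

Let $R_h$ be the sum of the operators of all level-$h$ buckets and all roots of level less than $h$. Then $R_0=C$ and $R_H=C_w$.

Take $\Pi=\Pi_C$. Summing (4) over each level and using (2),
$$\mathrm{Tr}((I-\Pi)R_h)\le(1+5\varepsilon)^h\,\mathrm{tail}(C)\le2k .$$
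Each reduction has $\beta\le\mathrm{Tr}((I-\Pi)B)/k$. So the values of $\beta$ on any one level sum to at most $2$. Summing (3) over a level gives
$$(1-2\varepsilon)(R_{h-1}+I)\preceq R_h+I\preceq(1+2\varepsilon)(R_{h-1}+I).$$
Since $2\varepsilon H=1/100$, property (A) follows.

**Size.** Consider one reduction, with an arbitrary input, and imagine that all the $\xi_i$ are drawn. The quadratic variation of $\Delta$ is at most
$$\sum_{i:\,p_i<1}Z_i^2/p_i\preceq I/q .$$
By Freedman's inequality, the loop is left early with probability at most $2(n+1)e^{-q\varepsilon^2/10}\le1/32$. Also $\sum_ip_i\le6qk$, so Markov's inequality gives $\Pr(\sum_i\xi_i>m)\le1/32$.

Call a bucket *large* if it holds more than $m$ points. We have shown that each bucket is large with conditional probability at most $1/16$, given everything before it.

Suppose a bucket holds more than $fm$ points, and consider the maximal subtree of large buckets rooted at it. If this subtree has $g$ vertices, it has $g+1$ children that are not large, so the root holds at most $(g+1)m$ points. Hence $g\ge f$.

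There are at most $4^f$ rooted binary subtrees with $f$ vertices. Each consists entirely of large buckets with probability at most $16^{-f}$. A union bound finishes the proof. ∎

### Proof of Theorem 1

Before reading the data, draw $J_0,\dots,J_{s_*}$ and give them to all machines. Maintain $\sum_s(J_s+2)$ independent dictionaries with MERGE. At the chosen node, run DRAW.

**Exactness.** This follows from Theorems 4 and 5. Every point that DRAW selects is a stored point. The span of the stored features is invariant under every operator that it forms, and contains the columns of $Y$. So DRAW needs only the kernel matrix of the summary.

**Size.** There are $O(\log n\log\Lambda)$ dictionaries in expectation. Each has at most $H$ buckets, of expected size $O(m)$. This gives the bound in expectation. The high-probability bound follows from the geometric tails of the $J_s$ and of the bucket sizes, by a union bound over the at most $2n$ buckets that each dictionary ever creates.

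**Work.** A reduction on $r$ points takes $O(r^2)$ kernel evaluations and $O(r^3)$ operations. For the stopping test, maintain the inverses of $\frac\varepsilon2I\pm\Delta$ blockwise by the Sherman–Morrison formula. Each update costs $O(r^2)$, and positive definiteness is lost exactly when a denominator becomes nonpositive.

By Theorem 5, $\mathbb E\,r^a=O(m^a)$ for each fixed $a$. Only buckets that represent more than $m$ points need a nontrivial reduction, and there are at most $2n/m$ of them. One dictionary therefore costs $O(nm)$ evaluations and $O(nm^2)$ operations in expectation.

A single merge performs $O(H)$ reductions per dictionary. DRAW performs an expected $O(\sum_sJ_s)$ cubic-time operations on matrices no larger than the summary. The same moment bounds give $\tilde O(d^3)$ for both. ∎

**Corollary 6.** If the data may be read repeatedly, an exact sample of $\mathrm{DPP}(K)$ can be drawn in expected time $\tilde O(n(1+d_{\rm eff})^2)$, with no bound on $d_{\rm eff}$ supplied.

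*Proof.* Take $\Lambda=\max(2,\mathrm{Tr}K)$. Build one dictionary for each of $k=2,4,8,\dots$, until $\mathrm{tail}(C_w)\le k/2$.

Inequality (4) holds for every $k$, so $\mathrm{tail}(C_w)$ is always within a factor $2$ of $\mathrm{tail}(C)$. The loop therefore ends at the latest when $k\ge8d_{\rm eff}$. When it ends, $\mathrm{tail}(C)\le k$, which is the only property of $k$ used above. Now run the algorithm of Theorem 1 with this $k$ and fresh coins. ∎

## Spanning trees

**Corollary 7.** Let the $n$ edges of a connected loopless multigraph on $N$ vertices be spread over any merge tree. There is a summary of expected size $O(N\log^7n)$ bits from which an exactly uniform spanning tree can be drawn in expected polynomial time.

*Proof.* Let $b_e\in\mathbb R^{N-1}$ be the signed incidence vector of $e$, with one fixed vertex deleted. Each node keeps a spanning forest of its edges. At a merge, reduce the union of the two forests to a spanning forest by a fixed rule, and insert the surplus edges into the dictionaries.

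Use the features $b_e$ and $k=N$. Then $\beta=0$ in every reduction, so each dictionary approximates the Laplacian of the surplus edges within a factor $1\pm1/50$.

Let $T_0$ be the final tree and $L_0$ its reduced Laplacian. For $e\notin T_0$, put $\phi_e=L_0^{-1/2}b_e$. The dictionaries are safe for these features. Each $\|\phi_e\|^2$ is the length of a path in $T_0$, so we may take $\Lambda=nN$.

By the matrix-tree theorem, the number of spanning trees $T$ with $T\setminus T_0=S$ is the coefficient of $\prod_{e\in S}z_e$ in $\det(L_0+\sum_ez_eb_eb_e^T)$. This coefficient is $\det K_S$, since $\det L_0=1$. So DRAW samples $T\setminus T_0$ exactly. Complete it with a uniform spanning tree of the graph obtained from $T_0\cup S$ by contracting $S$.

All nonzero weights are powers of two and at least one. Taking traces shows that they are $O(n)$. Each stored edge therefore takes $O(\log n)$ bits. ∎

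## Can the memory be capped?

For a kernel of full rank it cannot, since the sample may contain every point. Spanning trees show that a cap is impossible even when the output is always small.

**Theorem 8.** Suppose that a one-pass algorithm outputs an exactly uniform spanning tree of every connected $N$-vertex multigraph with at most two parallel edges per pair, parallel edges being distinguishable. Suppose that its memory, including any random bits that it retains, takes values in a finite set $\Omega$. Then
$$\log_2|\Omega|\ge\binom N2-1 .$$

*Proof.* Let $\mathcal G$ be the set of connected simple graphs on $[N]$. Every graph or its complement is connected, so $|\mathcal G|\ge2^{\binom N2-1}$.

Stream the edges of $A\in\mathcal G$, and then those of $B\in\mathcal G$. In terms of reduced Laplacians, the output uses no edge of the second part with probability
$$p(A,B)=\frac{\det L_A}{\det(L_A+L_B)} .$$
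Conditioning on the memory between the two parts shows that the matrix $p$ has rank at most $|\Omega|$. On the other hand,
$$\frac1{\det(L_A+L_B)}=\pi^{-(N-1)}\int_{\mathbb C^{N-1}}e^{-z^*L_Az}\,e^{-z^*L_Bz}\,dz$$
is the Gram matrix of the functions $e^{-z^*L_Az}$.

These functions are linearly independent. Indeed, along a ray on which the quadratic forms take distinct values, they are exponentials in $\|z\|^2$ with distinct rates. So $p$ has rank $|\mathcal G|$. ∎

Expected and worst-case summary size thus differ almost quadratically for this problem.

## Comparison

| Method | Law of the output | Access to the data | Work |
|---|---|---|---|
| Spectral sampler [8] | exact DPP | all of $K$ | $O(n^3)$ |
| DPP-VFX [2] | exact DPP | repeated | $\tilde O(nd^6+d^9)$ |
| Anari, Liu, Vuong [9] | size-$d$ DPP, up to total variation error | repeated | $\tilde O(nd^{\omega-1})$ |
| SQUEAK, DISQUEAK [1] | approximate RLS sampling | one pass, mergeable | $\tilde O(nd^3)$ |
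| **This paper** | **exact DPP** | **one pass, mergeable** | $\tilde O(nd^2)$ |

Here $\omega$ is the exponent of matrix multiplication.

**Exact samplers.** The closest are [2] and its fixed-size variant [10], which can avoid reading some items when it has random access. They use rejection sampling with intermediate samples of about $d^2$ points, and they need new data after each rejection.

**Approximate samplers.** The walk of [9] needs only $\tilde O(d)$ samples drawn from leverage score overestimates. Feeding it streamed samples is a natural route to approximate one-pass sampling, and no novelty is claimed here for that. The determinant sparsifiers of [11] give approximately uniform trees from about $N^{1.5}$ edges.

**Streaming sparsifiers.** Recent work [12, 13] has far smaller logarithmic factors than Theorem 5. It guarantees spectral accuracy with high probability, which does not give an exact law.

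**Borrowed tools.**

- D.p. matrices and Lemma 2 come from [4].
- Independent rank-one randomization of a marginal kernel was known to preserve the law; see [8], and [14, §2.5] for an extension by Ghosh and Krishnapur.
- Neumann series with independent factors appear in [15].
- The random depth in THIN follows the Bernoulli factory of Keane and O'Brien [16].
- The red and blue colouring is the negative-fields localization of [17].
- The ridge $\mathrm{tail}(B)/k$ and bounds of type (4) come from [18].
- Martingale analyses of resampling appear in [1, 19].

The new ingredients are a d.p. estimate of the *inverse*, its use as a nonsymmetric marginal kernel, and dictionaries that satisfy (U) and (A) together.

## Conclusions

Up to logarithmic factors, an exact determinantal sample costs no more than an approximate leverage score dictionary. This holds in one pass and on every merge tree. It does require the size of the summary to be random.

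**Limitations**

- The logarithmic factors and constants are large.
- In one pass, a valid bound $d$ must be supplied, whereas SQUEAK needs none.
- Samples drawn from the same dictionaries are each exact, but they need not be independent.

**Future work**

- Can the expected size be reduced to $O(d_{\rm eff})$?
- Does Theorem 1 hold for fixed-size DPPs, which in general have no marginal kernel?
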